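# Dimension-free depth of Fredholm Neural Networks for elliptic PDEs on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The hidden layers of a Potential Fredholm Neural Network (PFNN) perform a damped fixed-point iteration for the double layer boundary integral equation. We determine how many layers are needed on an arbitrary bounded convex domain $\Omega\subset\mathbb R^d$, with no smoothness assumption and with constants independent of $d$. The answer is given by one geometric quantity, the flatness $A(\Omega)$, which measures how closely some part of $\Omega$ resembles a slab. For the Poisson and modified Helmholtz equations, $O(A\log(1/\epsilon))$ layers give accuracy $\epsilon$ in the maximum norm, up to the boundary. For the Laplace equation, order $A$ layers are necessary, and the maximum-norm condition number of the integral equation is comparable to $A$ with absolute constants. The flatness is at most $\sqrt{2\pi}$ times the ratio of diameter to width, and at most $15$ for balls, cubes and regular simplices of every dimension. Consequently, the solution at a point can be computed from a dimension-independent number of ray–boundary intersections and data evaluations whenever $A$ is bounded. On polytopes we also obtain explicit ReLU networks whose depth is logarithmic in the number of facets.

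## 1 Introduction

Scientific machine learning has produced many solvers for partial differential equations (PDEs), among them physics-informed networks [20] and neural operators [15]. Their depth and width are usually chosen by experiment. An alternative is to let the network reproduce a numerical algorithm, so that its size can be derived from an error analysis.

Georgiou, Siettos and Yannacopoulos took this route with Fredholm Neural Networks [6, 8], whose layers are Krasnosel'skii–Mann (KM) iterations for an integral equation. In [7] they applied the construction to the double layer equation $(I+P)\beta=g$ of the Dirichlet problem and obtained the Potential Fredholm Neural Network (PFNN). Their analysis takes $P$ to be non-expansive. Their rate of convergence is expressed through an assumed subregularity constant, which here is $\|(I+P)^{-1}\|$, and they name high-dimensional PDEs as a direction for further work. In the maximum norm, the Laplace double layer operator of a smooth domain is non-expansive exactly when the domain is convex. Two questions therefore decide whether the depth can be fixed in advance. Which property of a convex domain controls this constant, and does the constant grow with the dimension?

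These are also questions about Carl Neumann's method of the arithmetic mean. Convergence on each fixed convex domain is classical, see Král [14] and Netuka [17]. In the plane there are explicit geometric estimates, due to Delyon and Delyon [4], Badea, Crouzeix and Delyon [1], and Malman, Mashreghi, O'Loughlin and Ransford [16]. In the energy norm, Steinbach and Wendland [23] proved contractivity on Lipschitz domains, and Pechstein [19] gave shape-explicit constants. In $L^2$, the corresponding spectral radius bound holds on convex domains [5], and was recently shown to fail on general Lipschitz domains [3]. To our knowledge, none of this work gives a bound that is uniform in the dimension.

The classical maximum-norm argument cannot give such a bound. It shows that $P$, or a power of $P$, is a contraction modulo constants. On the unit ball, however, linear functions are eigenfunctions of $P$ with eigenvalue $1-2/d$, so any fixed contraction takes order $d$ steps. A similar factor appears in the networks for high-dimensional Dirichlet problems built from the walk on spheres [10, 2, 13]. On convex domains, the construction of Beznea et al. [2] uses $O(d\log(d/\epsilon))$ consecutive steps.

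Here we show that the damped iteration has no such factor. We define a flatness $A(\Omega)\ge1$ in elementary geometric terms and prove, for the Laplace operator on every bounded convex domain in every dimension, that

$$\frac{A(\Omega)}{8000}\le\big\|(I+P)^{-1}\big\|_{C(\partial\Omega)\to C(\partial\Omega)}\le 18900\,A(\Omega).$$

The depth needed to reduce the error by a fixed factor is likewise comparable to $A(\Omega)$. Thus the only obstruction to fast convergence is a region that looks like a slab. We have not tried to optimize the constants.

Two ingredients are known. The first is that $P$ is the transition operator of a walk along random chords. This is the basis of the walk-on-boundary method of Sabelfeld and Simonov [21], which also uses resummed Neumann series, see also [24]. The second is that overlap between consecutive powers of a Markov operator excludes periodicity, as in the zero–two law [18]. The new step is a dimension-free lower bound for the overlap of $P$ and $P^2$. We realize both operators on one Brownian path, where the overlap can be counted.

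The paper is organized as follows. Section 2 recalls Fredholm Neural Networks and the required potential theory. Section 3 defines the flatness and proves the upper and lower bounds, which are collected in Theorem 3.8. Section 4 constructs networks of finite width, and Section 5 concludes. The estimates of the flatness are proved in Appendix A.

## 2 Mathematical Preliminaries

Throughout, $\Omega\subset\mathbb R^d$, $d\ge2$, is a nonempty bounded open convex set of diameter $D$. We write $\|\cdot\|$ for the supremum norm and the induced operator norm, and $C$ for absolute constants. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^d$. Given a unit vector $e$, we write $G=G'+\gamma e$, where $G'\in e^\perp$ and $\gamma\in\mathbb R$ are independent standard Gaussians.

### 2.1 Fredholm Neural Networks

**Definition 2.1** ([6, 7]). Consider an equation $\beta=g+\mathcal T\beta$ and parameters $\kappa_1,\dots,\kappa_M\in[0,1]$. The layers of the Fredholm Neural Network of depth $M$ are

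$$\beta_0=0,\qquad \beta_k=(1-\kappa_k)\beta_{k-1}+\kappa_k\,(g+\mathcal T\beta_{k-1}),\quad 1\le k\le M. \tag{1}$$

A quadrature rule for $\mathcal T$ turns (1) into a network of finite width. In Section 3 the integrals are exact, which isolates the role of the depth. The quadrature is treated in Section 4.

### 2.2 Potential Theory

Let $\lambda\ge0$, let $f\in C(\partial\Omega)$, and let $\psi$ be bounded and locally Hölder continuous. The problem

$$\Delta u-\lambda u=\psi\ \text{ in }\Omega,\qquad u=f\ \text{ on }\partial\Omega \tag{2}$$

has a unique solution $u\in C^2(\Omega)\cap C(\overline\Omega)$ [9, Theorem 6.13]. With $\varphi_t(z)=(2\pi t)^{-d/2}e^{-|z|^2/2t}$, the fundamental solution and its outer normal derivative are

$$\Phi(x,y)=-\frac12\int_0^\infty e^{-\lambda t/2}\varphi_t(y-x)\,dt,\qquad
\frac{\partial\Phi}{\partial n_y}=\int_0^\infty e^{-\lambda t/2}\,\frac{(y-x)\cdot n_y}{2t}\,\varphi_t(y-x)\,dt. \tag{3}$$

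For $d=2$ and $\lambda=0$ we take $\Phi=\frac1{2\pi}\log|x-y|$, and the second formula still holds. The volume and double layer potentials are

$$\mathcal V\psi(x)=\int_\Omega\Phi(x,y)\psi(y)\,dy,\qquad \mathcal D\beta(x)=\int_{\partial\Omega}\beta(y)\frac{\partial\Phi}{\partial n_y}(x,y)\,d\sigma_y\quad(x\in\Omega).$$

The function $\mathcal V\psi$ extends continuously to $\overline\Omega$. To treat corners and edges, we describe $\mathcal D$ by rays. For $x\in\overline\Omega$ and $v\neq0$ put

$$\tau(x,v)=\max\{t\ge0:\ x+tv\in\overline\Omega\},\qquad s(x,v)=\tau(x,v)-\tau(x,-v).$$

If $x\in\partial\Omega$, then almost surely one of $\tau(x,\pm G)$ vanishes. Hence $x+s(x,G)G$ is the other end of the possibly degenerate chord $\overline\Omega\cap(x+\mathbb RG)$. Define

$$P\beta(x)=\mathbb E\big[e^{-\lambda s(x,G)^2/2}\,\beta\big(x+s(x,G)G\big)\big],\qquad x\in\partial\Omega. \tag{4}$$

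**Lemma 2.2.** (i) *For $\beta\in C(\partial\Omega)$ and $x\in\Omega$,*

$$\mathcal D\beta(x)=\mathbb E\big[e^{-\lambda\tau(x,G)^2/2}\beta\big(x+\tau(x,G)G\big)\big]. \tag{5}$$

*The right side is continuous on $\overline\Omega$ and equals $\frac12(\beta+P\beta)$ on $\partial\Omega$. In particular, $P$ acts on $C(\partial\Omega)$ and $\|P\|\le1$.*

(ii) *Let $\Omega_l$ be bounded convex domains whose closures decrease to $\overline\Omega$, with operators $P_l$. If $x$ belongs to $\partial\Omega$ and to every $\partial\Omega_l$, then $P_l^k\beta(x)\to P^k\beta(x)$ for all $k$ and all bounded $\beta\in C(\mathbb R^d)$.*

*Proof.* In the expectation (5), substitute $G=(y-x)/\sqrt t$ with $y\in\partial\Omega$ and $t>0$. The volume element is $t^{-d/2}\frac{(y-x)\cdot n_y}{2t}\,dt\,d\sigma_y$, so (3) gives (5).

Now let $x_l\in\overline\Omega_l$ tend to $x\in\overline\Omega$. We claim that $\tau_l(x_l,v)\to\tau(x,v)$ for almost every $v$. Compactness gives $\limsup\tau_l(x_l,v)\le\tau(x,v)$. Consider the open convex cone $\mathcal C=\bigcup_{t>0}t(\Omega-x)$. If $v\notin\overline{\mathcal C}$, then $\tau(x,v)=0$. If $v\in\mathcal C$, then $x+tv\in\Omega$ for $0<t<\tau(x,v)$, and so $x_l+tv\in\Omega_l$ for large $l$. Since $\partial\mathcal C$ is a null set, the claim follows.

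Taking $\Omega_l=\Omega$, dominated convergence proves the continuity in (i). The boundary value follows by averaging over $G$ and $-G$. For (ii), suppose that $\beta_l\in C(\partial\Omega_l)$ are uniformly bounded and that $\beta_l(x_l)\to\beta(x)$ whenever $\partial\Omega_l\ni x_l\to x$. By the claim, $P_l\beta_l$ and $P\beta$ have the same property. Induction on $k$ completes the proof. ∎

We use (5) to define $\mathcal D\beta$ on all of $\overline\Omega$.

**Remark 2.3.** On a smooth boundary, the jump relation shows that $P$ is the operator with kernel $2\,\partial\Phi/\partial n_y$ used in [7]. For $\lambda=0$, that operator fixes the constants on any smooth bounded domain. It therefore has norm one exactly when its kernel is nonnegative, which means that the domain is convex (compare [22]).

## 3 Methodology: The Depth of the Potential Fredholm Neural Network

### 3.1 Construction of the network and flatness of the domain

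Put $\tilde f=f-\mathcal V\psi|_{\partial\Omega}$. By Lemma 2.2, the function $\mathcal V\psi+\mathcal D\beta$ solves (2) if and only if $\beta=2\tilde f-P\beta$. The PFNN applies (1) with $g=2\tilde f$ and $\mathcal T=-P$, and its output is

$$u_M=\mathcal V\psi+\mathcal D\beta_M.$$

The output layer in [7] is an algebraic rearrangement of this expression. Write $Q_\kappa=(1-\kappa)I-\kappa P$.

**Proposition 3.1** (Error of the PFNN). *We have*

$$\|u-u_M\|_{\overline\Omega}=\|Q_{\kappa_M}\cdots Q_{\kappa_1}\tilde f\|_{\partial\Omega}. \tag{6}$$

*If all $\kappa_k$ equal $\kappa$, then*

$$\beta_M=2\sum_{k=0}^{M-1}c_k(-P)^k\tilde f,\qquad c_k=\mathbb P\{\mathrm{Bin}(M,\kappa)>k\},\qquad \sum_k c_k=\kappa M. \tag{7}$$

*Proof.* The residual $r_k=\tilde f-\frac12(I+P)\beta_k$ satisfies $\beta_k=\beta_{k-1}+2\kappa_kr_{k-1}$, and hence $r_k=Q_{\kappa_k}r_{k-1}$. The function $u-u_M$ solves the homogeneous equation with boundary values $r_M$. The maximum principle gives (6).

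For constant $\kappa$ we get $\beta_M=2\sum_{j<M}\kappa Q_\kappa^j\tilde f$. The coefficient of $(-P)^k$ in $\kappa Q_\kappa^j$ is the probability that, in Bernoulli trials with parameter $\kappa$, success number $k+1$ occurs at trial $j+1$. Summing over $j$ gives (7). ∎

The error therefore decays slowly when $P$ nearly reverses the sign of some function. This happens in a slab, where a chord always leads from one face to the other. The following quantity measures how close $\Omega$ comes to that situation, at any location and scale.

**Definition 3.2** (Flatness). For $x\in\Omega$ and a unit vector $e$, let

$$w(x,e)=\tau(x,e)+\tau(x,-e),\qquad m(x,e)=\mathbb E\,\frac1{\tau(x,G')}.$$

The flatness of $\Omega$ is

$$A=A(\Omega)=\max\Big\{1,\ \sup_{x\in\Omega,\ |e|=1}\frac1{w(x,e)\,m(x,e)}\Big\}.$$

Here $w$ is the length of the chord through $x$ in the direction $e$, and $1/m$ is a Gaussian mean radius of the perpendicular section through $x$. The flatness is invariant under similarities.

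We record two consequences of the definition. The function $p(v)=1/\tau(x,v)$ on $e^\perp$, with $p(0)=0$, is the Minkowski functional of the section. Let $\rho=\rho(x,e)$ be the radius of the largest $(d-1)$-dimensional disc centred at $x$ in the section. Then $p$ is $1/\rho$-Lipschitz. A supporting hyperplane at a contact point gives $p(v)\ge(v\cdot v_0)_+/\rho$ for some unit vector $v_0$. Taking expectations, and then using the Gaussian Poincaré inequality $\operatorname{Var}p(G')\le\rho^{-2}$, we obtain

$$m\ge\frac1{\sqrt{2\pi}\,\rho},\qquad \mathbb E\,p(G')^2\le(1+2\pi)\,m^2. \tag{8}$$

**Proposition 3.3** (Bounds for the flatness).

(i) *If $W$ is the minimal width of $\Omega$, then $A\le\sqrt{2\pi}\,D/W$.*

(ii) *If $\Omega$ is invariant under a finite reflection group acting irreducibly on $\mathbb R^d$, then $A\le15$. This includes the regular simplex and the unit balls of $\ell_p^d$ for $1\le p\le\infty$.*

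The proof is given in Appendix A.

### 3.2 Cancellation between consecutive layers

We first suppose that $\Omega$ is a polytope. Let $F_1,\dots,F_J$ be its relatively open facets, and let $H_j$ be the hyperplane containing $F_j$. Let $B$ be a standard Brownian motion in $\mathbb R^d$, which is *not* stopped at the boundary, and let $T_j$ be its first hitting time of $H_j$.

We use a classical fact. If $B_0=z\notin H_j$, and $s_j\in\mathbb R$ is defined by $z+s_jG\in H_j$, then

$$(T_j,\,B_{T_j})\quad\text{has the same law as}\quad(s_j^2,\ z+s_jG). \tag{9}$$

Indeed, both first components have the law of $\operatorname{dist}(z,H_j)^2/\gamma^2$. Given that the first component equals $t$, the displacement parallel to $H_j$ is in both cases a centred Gaussian with covariance $tI$.

Start $B$ at a point $x\in F_i$. For $j\ne i$, we call $T_j$ an **arrival** if $B_{T_j}\in F_j$. Distinct indices give distinct arrivals, since the $F_j$ are disjoint. Almost surely, the line $x+\mathbb RG$ meets exactly one $F_j$ with $j\neq i$. Summing (9) over $j$ therefore gives

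$$P\beta(x)=\mathbb E\sum_{\text{arrivals }T}e^{-\lambda T/2}\beta(B_T). \tag{10}$$

In particular, the expected number of arrivals is exactly one. Put

$$\delta(x)=\mathbb P_x\{\text{there is no arrival}\}.$$

This number does not depend on $\lambda$.

**Proposition 3.4** (Overlap of $P$ and $P^2$). *If $\Omega$ is a polytope and $x$ lies in an open facet, then*

$$|P^2\beta(x)-P\beta(x)|\le2\,(1-\delta(x))\,\|\beta\|,\qquad\beta\in C(\partial\Omega).$$

*Proof.* Write $\delta=\delta(x)$. For a random finite set $\mathcal S$ of times at which $B\in\partial\Omega$, let

$$\langle\mathcal S,\beta\rangle=\mathbb E\sum_{T\in\mathcal S}e^{-\lambda T/2}\beta(B_T),\qquad\text{so that}\qquad|\langle\mathcal S,\beta\rangle|\le\mathbb E|\mathcal S|\,\|\beta\|.$$

Let $S$ be the first arrival, which is a stopping time. Let $\mathcal S_1=\{S\}$, and let $\mathcal S_2$ be the set of later arrivals. Both sets are empty if there is no arrival. Then $\mathbb E|\mathcal S_1|=1-\delta$. Since the expected total is one, $\mathbb E|\mathcal S_2|=\delta$.

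If $S<\infty$, restart the path at time $S$ from the facet containing $B_S$. Let $\mathcal S_3$ be the set of arrivals of the restarted path, measured on the original clock. Otherwise let $\mathcal S_3=\emptyset$. The strong Markov property and (10) give

$$\mathbb E|\mathcal S_3|=1-\delta,\qquad\langle\mathcal S_1,P\beta\rangle=\langle\mathcal S_3,\beta\rangle.$$

The key observation is that $\mathcal S_2\subset\mathcal S_3$. Indeed, let $T_j>S$ be an arrival. Then $B_S\notin H_j$, the time $T_j$ is also the first visit to $H_j$ after $S$, and this visit occurs in $F_j$.

Consequently $\mathbb E|\mathcal S_3\setminus\mathcal S_2|=1-2\delta$. By (10),

$$P\beta(x)=\langle\mathcal S_1,\beta\rangle+\langle\mathcal S_2,\beta\rangle,\qquad P^2\beta(x)=\langle\mathcal S_3,\beta\rangle+\langle\mathcal S_2,P\beta\rangle.$$

The term $\langle\mathcal S_2,\beta\rangle$ cancels in the difference, leaving

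$$P^2\beta(x)-P\beta(x)=\langle\mathcal S_3\setminus\mathcal S_2,\beta\rangle+\langle\mathcal S_2,P\beta\rangle-\langle\mathcal S_1,\beta\rangle.$$

The three expected cardinalities add up to $(1-2\delta)+\delta+(1-\delta)=2-2\delta$. ∎

It remains to bound $\delta$ from below. For any bounded convex domain and any $z\in\mathbb R^d$, put

$$\nu(z)=\mathbb P\{\text{the line }z+\mathbb RG\text{ misses }\overline\Omega\}.$$

**Lemma 3.5.** *Let $\Omega$ be a polytope, and let $0$ lie in an open facet with inner unit normal $e$. If $t>0$ and $\mathbb P\{\sqrt t\,G\in\Omega\}\ge9/20$, then*

$$\delta(0)\ge\tfrac1{20}\,\nu\big(-\tfrac14\sqrt t\,e\big).$$

*Proof.* By scaling, we may take $t=1$. Write $\nu_0=\nu(-e/4)$.

*Step 1: arrivals up to time 1.* By (9), their expected number is

$$\mathbb P\{|s(0,G)|\le1\}=1-2\,\mathbb P\{G\in\Omega\}\le\tfrac1{10}.$$

So the probability of an arrival up to time 1 is at most $1/10$.

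*Step 2: arrivals after time 1.* Condition on the path up to time 1, and suppose that $z=B_1\notin\overline\Omega$. Only indices with $T_j>1$ can produce a later arrival. For these indices, $z$ lies strictly on the same side of $H_j$ as $\Omega$.

A line through $z$ meets $\overline\Omega$, if at all, in a segment lying on one side of $z$. If the line meets one of these facets $F_j$, it does so at the far end of the segment, because beyond that point it is on the outer side of $H_j$. Hence it meets at most one of these facets. By (9), the conditional expected number of later arrivals is at most $1-\nu(z)$.

The conditional probability of no later arrival is therefore at least $\nu(B_1)$. This also holds when $B_1\in\overline\Omega$, since then $\nu(B_1)=0$.

*Step 3: the size of $\nu(B_1)$.* Let $y\in e^\perp$ and $b\ge1/4$. The set $\overline\Omega+\mathbb RG$ is convex and contains $0$. If it contains both $y-be$ and $-y-be$, then it contains $-e/4$. Thus

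$$\nu(y-be)+\nu(-y-be)\ge\nu_0.$$

By the symmetry of the component of $B_1$ in $e^\perp$,

$$\mathbb P\{\nu(B_1)\ge\nu_0/2\}\ge\tfrac12\,\mathbb P\{\gamma\le-\tfrac14\}>\tfrac15.$$

The three steps give $\delta(0)\ge(\frac15-\frac1{10})\,\nu_0/2$. ∎

The next lemma concerns an arbitrary bounded convex domain. A boundary point is *regular* if it has a unique supporting hyperplane. Regular points are dense in $\partial\Omega$.

**Lemma 3.6.** *Let $0$ be a regular point of $\partial\Omega$ with inner unit normal $e$. There is $t>0$ such that*

$$\mathbb P\{\sqrt t\,G\in\Omega\}=\frac9{20}\qquad\text{and}\qquad\nu\big(-\tfrac14\sqrt t\,e\big)\ge\frac1{630\,A}.$$

*Proof.* By regularity, the cone generated by $\Omega$ is the half-space $\{y\cdot e>0\}$. Hence $\mathbb P\{\sqrt t\,G\in\Omega\}$ decreases continuously from $1/2$ to $0$. Choose $t$ where it equals $9/20$, and rescale so that $t=1$. Put $\nu_0=\nu(-e/4)$ and $w=\tau(0,e)>0$. Then $be\in\Omega$ for $0<b<w$.

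We begin with a planar fact:

> (∗) Suppose that $v\in e^\perp$, $0<h\le w/2$ and $v+he\notin\Omega$. If $0<\eta<\min\{1/8,h\}$, then the line through $-e/4$ with direction $v+\eta e$ misses $\overline\Omega$.

To prove it, suppose that $y=\xi v+(\xi\eta-\frac14)e\in\overline\Omega$ for some $\xi\in\mathbb R$. Since $y\cdot e\ge0$, we have $\xi>2$ and $0\le y\cdot e/\xi<h$. Then

$$v+he=\frac1\xi\,y+\Big(1-\frac1\xi\Big)be,\qquad b=\frac{h-y\cdot e/\xi}{1-1/\xi}\in(0,2h)\subset(0,w).$$

This puts $v+he$ in $\Omega$, a contradiction.

The random line in the definition of $\nu$ may be given the direction $G'+|\gamma|e$. We distinguish two cases.

*Case 1: $w\ge5$.* By the choice of scale, $\mathbb P\{G'+|\gamma|e\notin\Omega\}=1/10$. Moreover,

$$0.0319<\mathbb P\{|\gamma|<\tfrac1{25}\}<0.032,\qquad\mathbb P\{|\gamma|>\tfrac52\}<0.013.$$

Consider the closed set of $v\in e^\perp$ such that $v+he\notin\Omega$ for some $h\in[\frac1{25},\frac52]$. By these estimates, its Gaussian measure is at least $1/20$. By (∗), the line misses $\overline\Omega$ when $G'$ lies in this set and $0<|\gamma|<1/25$. Independence gives $\nu_0\ge0.0319/20>1/630$.

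*Case 2: $w<5$.* Let $p$ and $m$ refer to the point $we/2$ and the direction $e$, so that $wm\ge1/A$. Apply (∗) with

$$h=w/2,\qquad v=G'/p(G'),\qquad\eta=|\gamma|/p(G').$$

Since $\min\{1/8,w/2\}\ge w/40$, we obtain

$$\nu_0\ge\mathbb P\Big\{|\gamma|<\frac{w\,p(G')}{40}\Big\}\ge\mathbb P\Big\{|\gamma|<\frac Y{40A}\Big\},\qquad Y=\frac{p(G')}m.$$

Here $\mathbb EY=1$, and $\mathbb EY^2\le1+2\pi$ by (8). Since $\mathbb P\{|\gamma|<a\}\ge\sqrt{2/\pi}\,(a-a^2)$ for all $a\ge0$,

$$\nu_0\ge\sqrt{\frac2\pi}\,\frac1{40A}\Big(1-\frac{1+2\pi}{40}\Big)>\frac1{62A}.\qquad∎$$

### 3.3 Slow convergence in flat regions

We now show that in a flat region the walk along random chords alternates between two faces for order $A$ steps.

**Proposition 3.7.** *Let $\lambda=0$, and let $n$ be an integer with $0\le n<A/2000$. There are $f\in C(\partial\Omega)$ with $\|f\|=1$ and $x_0\in\partial\Omega$ such that*

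$$(-P)^kf(x_0)\ge\tfrac12\qquad\text{for }0\le k\le n.$$

*Proof.* We may assume $n\ge1$. By Definition 3.2, after a translation and a dilation we have $0\in\Omega$ and a unit vector $e$ with $w(0,e)=1$ and $m=m(0,e)\le1/(2000n)$. The function $q(v)=\max\{p(v),p(-v)\}$ is a norm on $e^\perp$, and by (8),

$$\mathbb E\,q(G')\le2m,\qquad\mathbb E\,q(G')^2\le15m^2. \tag{11}$$

*Step 1: the two faces.* On $\{q<1\}$, the functions $h_\pm(y)=\tau(y,\pm e)$ are positive and concave. Concavity on the line through $0$ and $y$ gives $h_\pm(y)\le(1+q(y))h_\pm(0)$. So the thickness $H=h_++h_-$ satisfies $H\le1+q$.

Let $q(y)\le1/2$, and let $\xi$ be a supergradient of $h_\pm$ at $y$. Then $0\le h_\pm(y)+\xi\cdot v$ whenever $q(v)<1/2$, so $|\xi\cdot v|\le3q(v)$ for all $v$. Hence $h_\pm$ are $3$-Lipschitz with respect to $q$ on $\{q\le1/2\}$. Define the disjoint compact sets

$$\Gamma_\pm=\{y\pm h_\pm(y)e:\ q(y)\le1/4\}\subset\partial\Omega.$$

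*Step 2: one chord.* Start from $y+h_+(y)e\in\Gamma_+$ in a direction $v-e$, where $v\in e^\perp$ and $q(v)\le1/12$. For parameters $0<s\le2$, the ray stays over $\{q\le1/2\}$ and strictly below the graph of $h_+$. Its height above the lower face is

$$h_+(y)-s+h_-(y+sv).$$

This is strictly decreasing in $s$, positive at $s=0$, and at most $\frac54-2+\frac12<0$ at $s=2$. The chord therefore ends on the lower face, at a parameter $s<2$ with

$$|s-H(y)|\le6\,q(v). \tag{12}$$

The same holds with the two faces interchanged.

*Step 3: many chords.* Let $X_0=x_0=h_+(0)e$ and $X_i=X_{i-1}+s(X_{i-1},G_i)G_i$, with independent Gaussian vectors $G_i=G_i'+\gamma_ie$. Let $y_i$ be the projection of $X_i$ on $e^\perp$. Put $a_i=H(y_{i-1})$ if $q(y_{i-1})\le1/4$, and $a_i=0$ otherwise. Thus $0\le a_i\le5/4$. Define

$$v_i=(-1)^i\frac{G_i'}{\gamma_i},\qquad Z_k=\sum_{i\le k}a_iv_i,\qquad
\mathcal E=\Big\{\max_{k\le n}q(Z_k)\le\frac18,\ \ \sum_{i\le n}q(v_i)^2\le\frac1{144}\Big\}.$$

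On $\mathcal E$, for $k\le n$, the point $X_k$ lies in $\Gamma_+$ if $k$ is even and in $\Gamma_-$ if $k$ is odd. This follows by induction. Step 2 applies because $q(v_k)\le1/12$, and (12) gives

$$q(y_k)\le q(Z_k)+6\sum_{i\le k}q(v_i)^2\le\tfrac18+\tfrac1{24}<\tfrac14.$$

*Step 4: the probability of $\mathcal E$.* Condition on $\gamma_1,\dots,\gamma_n$, and put $\Lambda^2=\sum_{i\le n}\gamma_i^{-2}$. Then $Z_k$ is a martingale with predictable coefficients $a_i$.

For a convex Lipschitz function $\phi$, the function $a\mapsto\mathbb E\,\phi(z+aG')$ is even and convex, so it is nondecreasing in $|a|$. We may therefore replace $a_n,a_{n-1},\dots,a_1$, in this order, by $5/4$ without decreasing $\mathbb E\,q(Z_n)$. By (11), this conditional expectation is at most $\frac52\Lambda m$.

Apply Doob's inequality to the submartingale $q(Z_k)$ and Markov's inequality to the sum of squares. The conditional probability of $\mathcal E^c$ is then at most

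$$20\,\Lambda m+2160\,(\Lambda m)^2.$$

Each $\gamma_i^{-2}$ has the law of the Brownian hitting time of level one, so $\Lambda$ has the law of $n/|\gamma|$. Thus $\mathbb P\{\Lambda>10n\}<0.08$. When $\Lambda\le10n$ we have $\Lambda m\le1/200$. Altogether,

$$\mathbb P(\mathcal E^c)<0.08+0.1+0.054<\tfrac14.$$

Choose a continuous $f$ with $\|f\|=1$ and $f=\pm1$ on $\Gamma_\pm$. Then

$$(-P)^kf(x_0)=\mathbb E\,(-1)^kf(X_k)\ge2\,\mathbb P(\mathcal E)-1\ge\tfrac12.\qquad∎$$

### 3.4 Dimension-free error analysis

We can now prove the main result.

**Theorem 3.8** (Depth of the PFNN). *Let $\Omega$ be any bounded convex domain in $\mathbb R^d$, $d\ge2$, with flatness $A$.*

(i) *For every $\lambda\ge0$,*

$$\|P^2-P\|\le2-\frac1{6300\,A}.$$

(ii) *For every $\lambda\ge0$ and every constant parameter $\kappa\in(0,1)$,*

$$\|u-u_M\|_{\overline\Omega}\le\Big(1-\frac{b_\kappa}{6300\,A}\Big)^{\lfloor M/2\rfloor}\|\tilde f\|,\qquad b_\kappa=\min\{\kappa^2,\,2\kappa(1-\kappa)\}.$$

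(iii) *Let $\lambda=0$, $\psi=0$ and $M<A/2000$. There is $f$ with $\|f\|=1$ such that $\|u-u_M\|_{\overline\Omega}\ge1/2$ for every choice of $\kappa_1,\dots,\kappa_M\in[0,1]$.*

(iv) *For every $\lambda\ge0$, the operator $I+P$ is invertible on $C(\partial\Omega)$, and $\|(I+P)^{-1}\|\le18900\,A$. For $\lambda=0$, also $\|(I+P)^{-1}\|\ge A/8000$.*

*Proof.* (i) Let $\|\beta\|\le1$, and extend $\beta$ continuously to $\mathbb R^d$ with the same bound. Fix a regular boundary point, which we take as the origin. Let $e$ and $t$ be as in Lemma 3.6, and put $z=-\sqrt t\,e/4$.

Choose a dense sequence of distinct unit vectors beginning with $-e$. Let $\Omega_l$ be the intersection of the open supporting half-spaces of $\Omega$ whose outer normals are the first $l$ of these vectors. For large $l$ these sets are polytopes, and their closures decrease to $\overline\Omega$. By regularity, the origin lies on the first hyperplane only, and hence in an open facet of $\Omega_l$.

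Since $\Omega_l\supset\Omega$, Lemma 3.5 applies to $\Omega_l$ with this $t$. With Proposition 3.4 it gives

$$|P_l^2\beta(0)-P_l\beta(0)|\le2-\tfrac1{10}\,\nu_l(z),$$

where $\nu_l$ refers to $\Omega_l$. By compactness, a line that misses $\overline\Omega$ misses $\overline\Omega_l$ for large $l$. So $\nu_l(z)\to\nu(z)\ge1/(630A)$. By Lemma 2.2(ii),

$$|P^2\beta(0)-P\beta(0)|\le2-\frac1{6300A}.$$

Regular points are dense and $P^2\beta-P\beta$ is continuous, which proves (i).

(ii) With $b=b_\kappa$, write

$$Q_\kappa^2=(1-\kappa)^2I+b\,(P^2-P)-\big(2\kappa(1-\kappa)-b\big)P+(\kappa^2-b)P^2.$$

By (i), $\|Q_\kappa^2\|\le1-b/(6300A)$. Since $\|Q_\kappa\|\le1$, the claim follows from (6).

(iii) The product $Q_{\kappa_M}\cdots Q_{\kappa_1}$ is a convex combination of the operators $(-P)^k$ with $k\le M$. Apply Proposition 3.7 with $n=M$, and use (6).

(iv) For $\kappa=2/3$ we have $\|Q_\kappa^2\|\le1-1/(14175A)$ and $I-Q_\kappa=\kappa(I+P)$. Hence

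$$(I+P)^{-1}=\kappa\sum_{k\ge0}Q_\kappa^k,\qquad\|(I+P)^{-1}\|\le\tfrac23\cdot2\cdot14175\,A=18900\,A.$$

For the lower bound, take $n=\lceil A/2000\rceil-1$ and $f$ from Proposition 3.7. The function $\beta=\sum_{k=0}^n(-P)^kf$ satisfies $\beta(x_0)\ge(n+1)/2$. On the other hand, $(I+P)\beta=f-(-P)^{n+1}f$ has norm at most $2$. Therefore $\|(I+P)^{-1}\|\ge(n+1)/4\ge A/8000$. ∎

**Remark 3.9.** Damping is essential. On the unit sphere, the chord from $x$ in a unit direction $\vartheta$ ends at $x-2(x\cdot\vartheta)\vartheta$. For $\lambda=0$, $\psi=0$ and $f(x)=x_1$, this gives $Pf=(1-2/d)f$. The network with $\kappa=1$ thus has error $(1-2/d)^M$ and needs order $d\log(1/\epsilon)$ layers. Any fixed $\kappa\in(0,1)$ needs only $O(\log(1/\epsilon))$.

**Remark 3.10.** The theorem also gives a dimension-free form of Poincaré's comparison of interior and exterior energies. Let $\lambda=0$ and $d\ge3$, and let $\partial\Omega$ be smooth. Denote by $E_i$ and $E_e$ the Dirichlet integrals of a single layer potential inside and outside $\Omega$. The ratio $(E_e-E_i)/(E_e+E_i)$ is the Rayleigh quotient of a compact self-adjoint operator whose nonzero eigenvalues are those of $P$ [12]. By (iv), these eigenvalues are at least $-1+1/(18900A)$. Hence $E_i\le37800\,A\,E_e$.

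## 4 Numerical Implementation

We now replace the integrals by finite sums. In place of the fixed boundary grid of [7], we sample the directions in (4) and (5). The result is a walk-on-boundary estimator [21] with the weights (7). Theorem 3.8 supplies the bound on the length of the walks. Throughout this section, $\kappa=2/3$.

### 4.1 General convex domains

Given independent Gaussian vectors $G_0,\dots,G_{M-1}$ and an input $x\in\overline\Omega$, define

$$s_0=\tau(x,G_0),\quad X_0=x+s_0G_0,\qquad s_k=s(X_{k-1},G_k),\quad X_k=X_{k-1}+s_kG_k,$$

and put $\omega_k=\exp\big(-\frac\lambda2\sum_{i\le k}s_i^2\big)$. For the source term, take one more independent Gaussian vector $G$ and an independent variable $U$, uniform on $[0,1]$. With $\psi$ extended by zero, put

$$\widehat{\mathcal V}(y)=-\tfrac12\,\tau^2e^{-\lambda U\tau^2/2}\,\psi\big(y+\sqrt U\,\tau G\big),\qquad\tau=\tau(y,G).$$

One channel of the network computes

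$$Y(x)=\widehat{\mathcal V}(x)+2\sum_{k=0}^{M-1}(-1)^kc_k\,\omega_k\,\big(f-\widehat{\mathcal V}\big)(X_k). \tag{13}$$

The output $\hat u$ is the average of $N$ independent channels. The same random variables are used for all inputs $x$ and all data $f,\psi$.

**Theorem 4.1.** *Suppose that $\psi=0$ or $d\ge5$, and put $F=\|f\|+2D^2\|\psi\|/d$. For all $\lambda\ge0$ and $x\in\overline\Omega$,*

$$\big(\mathbb E|\hat u(x)-u(x)|^2\big)^{1/2}\le\Big(e^{-\lfloor M/2\rfloor/(14175A)}+\frac{3M}{\sqrt N}\Big)F.$$

*For $0<\epsilon<1$, root mean square error $\epsilon F$ is therefore reached with at most $CA^3\epsilon^{-2}\log^3(2/\epsilon)$ evaluations of $\tau$, $f$ and $\psi$, independently of $d$.*

*Proof.* If $\psi=0$, then $\widehat{\mathcal V}=0$. Otherwise $d\geq5$, and (3) together with convexity gives

$$\mathcal V\psi(y)=-\frac12\,\mathbb E\int_0^{\tau(y,G)^2}e^{-\lambda t/2}\psi(y+\sqrt t\,G)\,dt=\mathbb E\,\widehat{\mathcal V}(y).$$

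We have $\tau\le D/|G|$ and $\mathbb E|G|^{-4}=1/((d-2)(d-4))$. So the $L^2$ norm of $\widehat{\mathcal V}(y)$ is at most $2D^2\|\psi\|/d$ for every $y$. In particular, $\|\tilde f\|\le F$.

By (4) and (5), $\mathbb E[\omega_k\tilde f(X_k)]=\mathcal DP^k\tilde f(x)$. Hence $\mathbb EY(x)=u_M(x)$ by (7). The $L^2$ norm of $Y(x)$ is at most $(1+2\kappa M)F\le3MF$, which bounds the sampling error by $3MF/\sqrt N$. Theorem 3.8(ii) bounds the bias. Finally, each channel uses $O(M)$ evaluations. ∎

For the unit cube, $D^2=d$ and $A\le15$. Both the error bound and the number of evaluations are then free of the dimension, for merely continuous boundary data. The arithmetic cost of one evaluation still depends on $d$.

### 4.2 ReLU networks on polytopes

Let $\Omega=\{x:\ a_j\cdot x<b_j,\ 1\le j\le J\}$ with $|a_j|=1$. Boundedness implies $J>d$. For a fixed direction $v$,

$$\tau(x,v)=\min_{j:\ a_j\cdot v>0}\frac{b_j-a_j\cdot x}{a_j\cdot v} \tag{14}$$

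is a minimum of affine functions of $x$. Each step of the walk is therefore computed exactly by a ReLU network with explicit weights. By the size of a network we mean its number of nonzero parameters.

**Theorem 4.2.** *Let $\lambda=0$, $\psi=0$ and $0<\epsilon<1$. Suppose that $f$ is given by a ReLU network, and that on $\partial\Omega$ it is $L$-Lipschitz with $|f|\le1$. There are*

$$M\le CA\log\frac2\epsilon,\qquad N\le C\,d\,M^3\epsilon^{-2}\log\frac{JM(2+LD)}\epsilon$$

*such that $\|\hat u-u\|_{\overline\Omega}\le\epsilon$ with probability at least $1/2$. The function $\hat u$ is a ReLU network with*

$$\operatorname{depth}(\hat u)\le CM\log J+\operatorname{depth}(f),\qquad\operatorname{size}(\hat u)\le CNM\big(Jd+\operatorname{size}(f)\big).$$

*Proof.* A binary tree of minima computes (14) with depth $O(\log J)$ and size $O(Jd)$. Each channel consists of $M$ steps in series, a copy of $f$ attached to each step, and a running sum. This gives the bounds on depth and size.

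For the uniform error we use a covering argument, as in [2]. Choose $M$ by Theorem 3.8(ii) so that $\|u-u_M\|\le\epsilon/4$, and put $K=8NMJ$. By Markov's inequality and a union bound, with probability at least $3/4$ all $NM$ directions satisfy

$$|G|\le\sqrt K,\qquad|a_j\cdot G|\ge1/K\quad\text{for all }j.$$

By (14), each step is then Lipschitz with constant at most $1+2K^{3/2}\le K^2$. Hence $\hat u$ is $2MLK^{2M}$-Lipschitz.

The solution satisfies

$$|u(x)-u(y)|\le L\sqrt{2dD\,|x-y|}. \tag{15}$$

To see this, first let $y\in\partial\Omega$. Comparison with a slab of width $D$ supported at $y$ shows that the Brownian exit time $T$ from $\Omega$ has $\mathbb E_xT\le D|x-y|$. Then (15) follows from $u(x)=\mathbb E_xf(B_T)$ and $\mathbb E_x|B_T-y|^2=|x-y|^2+d\,\mathbb E_xT$. The general case follows from the maximum principle for $u(\cdot+z)-u$ on $\Omega\cap(\Omega-z)$.

We can therefore fix a deterministic net in $\overline\Omega$, of cardinality at most

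$$\exp\big(CdM\log(K(2+LD)/\epsilon)\big),$$

such that, on the event above, both $u$ and $\hat u$ change by at most $\epsilon/4$ between any point and a nearest net point. Since $|Y|\le2M$, Hoeffding's inequality gives, at each net point,

$$\mathbb P\{|\hat u-u_M|>\epsilon/4\}\le2\exp\big(-N\epsilon^2/(128M^2)\big).$$

Take $N$ of the stated order, with a sufficiently large constant. Since $d<J$, these probabilities sum to at most $1/4$. ∎

For the cube and the regular simplex, the depth in excess of that of $f$ is $O(\log d\,\log(2/\epsilon))$. The construction of [2] uses $O(d\log(d/\epsilon))$ consecutive steps on these domains.

## 5 Conclusions and Discussion

On convex domains, the subregularity constant left unspecified in [7] is comparable, for the Laplace operator, to the flatness $A(\Omega)$. The same is true of the depth needed to reduce the error by a fixed factor. The comparison constants are absolute, and no smoothness is required. The depth of a PFNN can thus be chosen from the geometry alone. The bound is uniform over bounded families of sources, so one choice serves for a whole such family of candidates in the inverse source problem.

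Several questions remain. The lower bound concerns KM parameters in $[0,1]$, and it does not exclude faster polynomial iterations on very flat domains. On such domains the walk on spheres may also take fewer steps. Our finite networks use random directions, and we make no claim about fixed boundary grids in high dimensions. Finally, the cancellation in Proposition 3.4 relies on the positivity of the kernel, so non-convex domains will need a different argument.

## Appendix A: Estimates of the Flatness

We prove Proposition 3.3. Fix $x\in\Omega$ and a unit vector $e$. By (8), $1/(wm)\le\sqrt{2\pi}\,\rho/w$, so it suffices to bound $\rho/w$.

### A.1 Diameter and width

Take $x=0$. The length $\ell(v)$ of the chord in the direction $e$ over a point $v\in e^\perp$ is concave on the projection of $\overline\Omega$. Since $\overline\Omega-\overline\Omega$ contains the ball of radius $W$, there is $v$ with $\ell(v)\ge W$.

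If $v=0$, then $\rho/w\le D/W$. Otherwise, the point $-\rho v/|v|$ also lies in the projection, so $\rho+|v|\le D$. By concavity,

$$w=\ell(0)\ge\frac{\rho}{\rho+|v|}\,W\ge\frac{\rho W}D.$$

This proves (i).

The linear dependence on $D/W$ is attained in every dimension. For $0<\eta<1$, the domain $\{|y_1|<\eta y_2,\ |y|<1\}$ contains a ball of radius $\eta/3$, so $D/W\le3/\eta$. Taking $e=e_1$ and $x=te_2$ with $t\downarrow0$ gives $wm\to2\eta/\sqrt{2\pi}$. Hence $A\ge1/\eta$.

### A.2 Domains with reflection symmetry

Call a unit vector $r$ a root if the reflection $R_rn=n-2(r\cdot n)r$ belongs to the group. We use two standard facts about irreducible finite reflection groups of rank at least two [11].

- Any two vectors in one closed chamber have a nonnegative inner product.
- For every root $r$ there is a root $r'$ whose angle with $r$ lies in $[\pi/6,\pi/3]$.

For the second fact, irreducibility provides a root that is neither parallel nor orthogonal to $r$. The two reflections generate a dihedral group whose roots are spaced at an angle $\pi/k$ with $k\ge3$, and some multiple of $\pi/k$ lies in $[\pi/6,\pi/3]$.

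Suppose that $w/\rho=\sin\alpha$ with $0<\alpha<\pi/18$. Let $h_\Omega$ be the support function, and call a unit vector $n$ *tight* if $h_\Omega(n)\le n\cdot x+w$. Tight vectors have three properties.

1. The disc of radius $\rho$ gives $h_\Omega(n)\ge n\cdot x+\rho\,|n-(n\cdot e)e|$. So every tight vector lies in one of the two spherical caps of angular radius $\alpha$ around $\pm e$.
2. Outer normals $n_\pm$ at the two ends of the chord through $x$ are tight, and $n_\pm$ lies in the cap around $\pm e$.
3. If $n$ is tight and $r$ is a root with $(r\cdot n)(r\cdot x)\le0$, then $R_rn$ is tight. Indeed, $h_\Omega(R_rn)=h_\Omega(n)$ and $R_rn\cdot x\ge n\cdot x$.

Choose a closed chamber containing $x$. Starting from $n_+$ or $n_-$, repeatedly reflect in a positive root that has negative inner product with the current vector. Each reflection strictly increases the inner product with a fixed interior point of the chamber, so the process ends in the chamber. By property 3, all the vectors encountered are tight.

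The two final vectors have a nonnegative inner product, so they lie in the same cap. Hence one of the reflections carries a vector from one cap to the other. Its root $r$ is parallel to the difference of these two vectors. After a change of sign, $r$ therefore lies within angle $\alpha$ of $e$.

Choose $r'$ for this $r$ as above. Its angles with $n_+$ and with $-n_-$ lie in $[\pi/6-2\alpha,\ \pi/3+2\alpha]\subset(0,\pi/2)$. Thus $r'\cdot n_+>0>r'\cdot n_-$. By property 3, $R_{r'}n$ is tight for at least one $n\in\{n_+,n_-\}$.

The angle between $n$ and $R_{r'}n$ lies in $[\pi/3-4\alpha,\ 2\pi/3+4\alpha]$. By property 1, it is also at most $2\alpha$ or at least $\pi-2\alpha$. This is impossible for $\alpha<\pi/18$. We conclude that $w/\rho\ge\sin(\pi/18)$, and so

$$A\le\frac{\sqrt{2\pi}}{\sin(\pi/18)}<15.\qquad∎$$
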